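# Well-Conditioned Neighborly Polytopes and Penalty-Free Nonnegative Compressive Sensing at Nearly the Nonconvex Rate

Claude

*Autonomous unpublished manuscript*

Non-convex $\ell_r$-minimization recovers $s$-sparse signals in $\mathbb R^N$ from $O(s+rs\ln(N/s))$ measurements, provided that its global minimizer can be found. We show that, for nonnegative signals and specially designed matrices, convex feasibility alone nearly achieves the same. For $0<r,\varepsilon\le1$ there is a matrix with $O(\varepsilon^{-2}(s+rs\ln(N/s)))$ rows for which every nonnegative vector fitting the data is a stable and robust reconstruction, with constant $\exp(O(\varepsilon^{-2}r^{-1-\varepsilon}))$. For any prescribed large stability constant $\kappa$, the number of rows can be brought within a factor $O((\ln\ln\kappa)^4)$ of the minimum over all matrices and decoders. As a consequence, there are $s$-neighborly polytopes with $N$ vertices in dimension $O(\varepsilon^{-2}s)$ whose integer coordinates have $O(\varepsilon^{-2}\ln^{1+\varepsilon}N)$ bits. The constructions are probabilistic.

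**Keywords:** compressive sensing, nonconvex sparse recovery, nonnegative least squares, neighborly polytopes, null space property

## 1. INTRODUCTION

Compressive sensing [1, 2] seeks a sparse or nearly sparse signal $x\in\mathbb R^N$ from data

$$y=Ax+e\in\mathbb R^m,\qquad \|e\|_2\le\eta, \tag{1}$$

where $m$ is much smaller than $N$. Whatever the matrix, $\ell_1$-minimization needs on the order of $s\ln(N/s)$ measurements to recover all $s$-sparse vectors [3]. Non-convex penalties need fewer. Chartrand and Staneva [4] showed that $\ell_r$-minimization, $0<r\le1$, succeeds with

$$m\asymp s+rs\ln(N/s), \tag{2}$$

and this order is sharp [3]. Zhou and Yu [5] introduced the more general program

$$\min_z\ \|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\eta, \tag{3}$$

and proved error bounds under restricted $r$-isometry and $q$-ratio singular value conditions. These guarantees concern global minimizers. Finding one is NP-hard in general, already for $\alpha=0$ and $r<1$ [6], and the convergence of the algorithm in [5] was left open. The underlying question is whether the saving in (2) is available to a method that is both tractable and stable.

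We study this question for nonnegative signals and the simplest possible method, which is to return any point of the convex set

$$F=\{z\ge0:\ \|Az-y\|_2\le\eta\}. \tag{4}$$

Two regimes are well understood. With $O(s\ln(N/s))$ suitable random measurements, this method is stable with an absolute constant [7]. With $2s+1$ polynomial or Fourier moments it is exact on noiseless $s$-sparse signals, because cyclic polytopes are neighborly [8]. Zarucha and Jung [9] study its robustness at this minimal rate. For Fourier moments, however, noise is amplified by a power of $N/m$ whose exponent is proportional to the number of clustered spikes [10].

Between these regimes, a volume argument shows that a stability constant $\kappa$ requires on the order of $s\ln(N/s)/\ln\kappa$ measurements [3, 11]. Price and Woodruff [12] nearly attain the analogous rate when the signal is fixed before the matrix is drawn.

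We nearly attain it with one matrix for all nonnegative signals and all points of (4). For every integer $p\ge1$ and every $0<r\le1$, we obtain

$$m\le Cp^2\bigl(s+rs\ln(N/s)\bigr),\qquad \ln\kappa\le Cp^2r^{-1-3/p}. \tag{5}$$

In particular, $O(s)$ measurements suffice with $\ln\kappa$ only slightly larger than $\ln(N/s)$. Geometrically, this gives neighborly polytopes whose dimension is of the same order as that of cyclic polytopes, but whose coordinates have about $\ln N$ bits instead of the $s\ln N$ bits used by the moment curve. We are not aware of an earlier construction of $s$-neighborly polytopes in dimension $O(s)$ with polylogarithmic bit size. The matrices are non-explicit, and signals of unknown sign are not covered.

In section 2 we construct the matrices, prove the error bounds and their near-optimality, and deduce the result on polytopes. Section 3 describes the decoder. Section 4 lists what remains open.

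## 2. RECOVERY ANALYSIS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $x_S$ for the restriction of $x$ to $S\subseteq[N]$, and $\sigma_s(x)_r$ for the $\ell_r$-distance from $x$ to the $s$-sparse vectors. Let $\mathcal N_s$ be the set of vectors with at most $s$ negative entries, and put

$$\tau_s(h)=\min_{z\in\mathcal N_s}\|h-z\|_1 .$$

### 2.1. Balanced Subspaces

The following is a quantitative form of the classical requirement that every nonzero kernel vector have more than $s$ negative entries [8, 9].

**Definition 1.** *For $\kappa\ge1$, a subspace $V\subseteq\mathbb R^N$ is $(s,\kappa)$-balanced if $\|h\|_1\le\kappa\,\tau_s(h)$ for all $h\in V$.*

Intersecting $V$ with a coordinate subspace preserves this property and does not increase the codimension. We may therefore enlarge $N$ whenever convenient.

We need three auxiliary facts. The first is a standard Gaussian estimate. It handles sparse vectors, but not the much larger set $\mathcal N_s$.

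**Lemma 1.** *For integers $t,M\ge1$ there is a subspace $U\subseteq\mathbb R^M$ of codimension at most $8t$ such that $\|u\|_1\le C(1+M/t)^2\sigma_t(u)_1$ for all $u\in U$.*

*Proof.* If $M\le8t$, take $U=\{0\}$. Otherwise let $R=M/t$, let $\gamma=c/R$, and let $G$ be a standard Gaussian $8t\times M$ matrix. With probability at least $1/2$, we have $\|G\|\le4\sqrt M$.

The $2t$-sparse unit vectors have a net of mesh $\gamma/(4\sqrt R)$ with at most $(CR^{3/2}/\gamma)^{2t}$ points. Each unit vector $v$ satisfies $\mathbb P(\|Gv\|_2\le2\gamma\sqrt t)\le(C\gamma)^{8t}$. For small $c$, the union bound over the net is below $1/2$. Hence some $G$ has $\|G\|\le4\sqrt M$ and $\|Gv\|_2\ge\gamma\sqrt t\,\|v\|_2$ for all $2t$-sparse $v$.

Let $u\in U=\ker G$, and let $S$ index its $2t$ largest entries in absolute value. Then

$$\gamma\sqrt t\,\|u_S\|_2\le4\sqrt M\,\|u_{S^c}\|_2\le4\sqrt R\,\sigma_t(u)_1 .$$

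The claim follows from $\|u\|_1\le\sqrt{2t}\,\|u_S\|_2+\sigma_t(u)_1$. ∎

The second fact is the usual argument for cyclic polytopes, with constants; compare [8, 10].

**Lemma 2.** *Let $\xi_j$ be distinct points of $\{1/K,2/K,\dots,1\}$, and let $z$ have exactly $k$ negative entries. Then*

$$\|z\|_1\le(8K^2)^k\max_{0\le i\le2k}\Bigl|\sum_jz_j\xi_j^i\Bigr| .$$

*Proof.* Put $P(\xi)=\prod_{a:\,z_a<0}\bigl((\xi-\xi_a)^2-\tfrac1{2K^2}\bigr)$. Then $P(\xi_j)<0$ exactly when $z_j<0$, and $|P(\xi_j)|\ge(2K^2)^{-k}$. Thus $\|z\|_1\le(2K^2)^k\sum_jz_jP(\xi_j)$. The polynomial $P$ has degree $2k$, and its coefficients have $\ell_1$ norm at most $4^k$. ∎

For the next two lemmas, fix integers $s,p\ge1$ and $B,Q\ge2$, and put

$$M=\lfloor sQ^{1+1/p}\rfloor .$$

Consider a forest of $sQ$ complete $Q$-ary trees whose nodes $w$ have depths $|w|=0,\dots,B-1$. It has $sQ^B$ leaves. Call a set $T$ of nodes *closed* if it contains the parent of each of its non-root nodes. Let $\Gamma(T)$ consist of all roots and all children of nodes of $T$.

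The third fact combines hashing with the counting of rooted subtrees, as in model-based compressive sensing [13, 14].

**Lemma 3.** *There is a map $\pi$ from the nodes to $[M]$ such that, for every closed $T$ with $|T|\le2s$, at most $80ps$ nodes $w\in\Gamma(T)\setminus T$ satisfy $\pi(w)\in\pi(T)$.*

*Proof.* We have $|\Gamma(T)|\le3sQ$. Go through $\Gamma(T)$ in breadth-first order and record membership in $T$. The resulting binary word, padded with zeros to length $3sQ$, has at most $2s$ ones and determines $T$. So there are at most $(5Q)^{2s}$ sets $T$.

Choose the values of $\pi$ independently and uniformly. Given $\pi$ on $T$, each other node falls in $\pi(T)$ with probability at most $2s/M\le4Q^{-1-1/p}$. The probability that the conclusion fails for $T$ is therefore at most

$$\left(\frac{\mathrm e\cdot3sQ\cdot4Q^{-1-1/p}}{80ps}\right)^{80ps}\le(2Q)^{-80s}.$$

A union bound finishes the proof. ∎

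The next lemma is the main step. It multiplies $\ln(N/s)$ by almost $B$, while the codimension grows only additively. The idea is that a subtree with few negative entries is controlled by a few moments. Only the total masses of subtrees are passed on to the smaller problem.

**Lemma 4.** *Let $s'=\lfloor(1+1/p)s\rfloor$ and $K=Q^B$. Suppose that $V'\subseteq\mathbb R^M$ is $(s',\kappa')$-balanced and has codimension $m'$. Then there is an $(s,\kappa)$-balanced subspace $V\subseteq\mathbb R^{sK}$ with*

$$\operatorname{codim}V\le m'+Cps,\qquad \ln\kappa\le B\ln\kappa'+CpB^2\ln K. \tag{6}$$

*Proof.* **Step 1: construction.** Identify the coordinates with the leaves. Within each tree, give the leaves distinct labels $\xi_j\in\{1/K,\dots,1\}$. For weights $0<\delta\le\omega\le1/2$, define

$$(\Phi z)_{w,i}=\delta^{|w|}\omega^i\sum_{j\in w}z_j\xi_j^i,\qquad 0\le i\le3pB,$$

where $j\in w$ runs over the leaves of the subtree at $w$. Then

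$$\delta^{B-1}\|z\|_1\le\|\Phi z\|_1\le4\|z\|_1. \tag{7}$$

The lower bound comes from the entries with $i=0$ at the leaves, and the upper bound from two geometric series.

With $\pi$ from Lemma 3, define $(\Pi u)_a=\sum_{\pi(w)=a}u_{w,0}$ for $a\in[M]$. This map does not increase the $\ell_1$ norm.

Put $t=94ps$. The target space of $\Phi$ has dimension at most $2sK(3pB+1)\le tK^2$. Lemma 1 gives a subspace $U$ of it, of codimension at most $8t$, on which $\|u\|_1\le\Lambda\sigma_t(u)_1$, where $\Lambda=CK^4\ge1$. Now set

$$\omega=\frac1{20\Lambda K^2},\qquad \delta=\frac{\omega^{3pB}}{48\Lambda\kappa'},\qquad V=\{h:\ \Pi\Phi h\in V',\ \Phi h\in U\}.$$

The codimension of $V$ is at most $m'+8t$.

**Step 2: the nodes that matter.** Fix $z\in\mathcal N_s$ and put $u=\Phi z$. Write $u_w=(u_{w,i})_i$, let $z_w$ be the restriction of $z$ to the leaves of $w$, and let $k_w$ be the number of negative entries of $z_w$. We distinguish three kinds of nodes:

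- A node is *heavy* if $k_w>pB$.
- A *border* node is a non-heavy node that is a root or has a heavy parent.
- All remaining nodes are *deep*. They are the strict descendants of border nodes.

There are at most $s/(pB)$ heavy nodes at each depth, hence at most $s/p$ in all. The subtrees at the border nodes are disjoint.

For a border node $w$, Lemma 2 and $8K^2\le1/\omega$ give

$$\delta^{|w|}\|z_w\|_1\le\omega^{-3k_w}\|u_w\|_1. \tag{8}$$

The entries of $u$ strictly below $w$ have total absolute value at most $4\delta^{|w|+1}\|z_w\|_1$. Let $v$ be $u$ with the entries at deep nodes replaced by zero. Summing over the border nodes gives

$$\|u-v\|_1\le4\delta\omega^{-3pB}\|u\|_1=\frac{\|u\|_1}{12\Lambda\kappa'}. \tag{9}$$

**Step 3: the entries of $v$ with $i\ge1$.** We mark at most $12s$ of these entries and show that the others are small.

At a border node $w$, mark the indices $1\le i\le3k_w$. This marks at most $3s$ entries. By (8),

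$$\sum_{i>3k_w}|u_{w,i}|\le2\omega^{3k_w+1}\delta^{|w|}\|z_w\|_1\le2\omega\|u_w\|_1. \tag{10}$$

Call a heavy node $w$ *lone* if it is not a root and has no heavy sibling. Let $\bar w$ be its parent, and let $w'$ range over its siblings, which are all border nodes. Mark the indices $1\le i\le3\sum_{w'}k_{w'}$ at $w$. Distinct lone nodes have distinct parents, so this marks at most $3s$ entries. Moments are additive over children, so

$$u_{w,i}=\delta u_{\bar w,i}-\sum_{w'}u_{w',i}.$$

By (10), the unmarked entries with $i\ge1$ at $w$ have total absolute value at most $\delta\|u_{\bar w}\|_1+2\omega\sum_{w'}\|u_{w'}\|_1$.

At every other heavy node, mark all indices $1\le i\le3pB$. To count these nodes, consider the forest formed by the heavy nodes. It has at most $s/(pB)$ leaves, and no more branching nodes than leaves. Each heavy node that is not lone starts its own unbranched chain, which ends at a leaf or a branching node of that forest. So there are at most $2s/(pB)$ such nodes, and at most $6s$ entries are marked at them.

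Altogether, the unmarked entries of $v$ with $i\ge1$ have total absolute value at most $(4\omega+\delta)\|u\|_1\le5\omega\|u\|_1$.

**Step 4: the entries of $v$ with $i=0$.** Let $T$ consist of the heavy nodes and the border nodes with $k_w\ge1$. This set is closed, and $|T|\le s'\le2s$. Every non-deep node lies in $\Gamma(T)$. Since $v_{w,0}\ge0$ for $w\notin T$, the vector $\Pi v$ can be negative only on $\pi(T)$. Hence

$$\Pi v\in\mathcal N_{s'}. \tag{11}$$

Mark $(w,0)$ for every non-deep $w$ with $\pi(w)\in\pi(T)$. By Lemma 3, there are at most $82ps$ such entries. The unmarked entries $v_{w,0}$ are nonnegative, and the nonzero ones are mapped outside $\pi(T)$, where no cancellation occurs. Their sum is thus at most $\|\Pi v\|_1$. At most $t$ entries have been marked in Steps 3 and 4, so

$$\sigma_t(v)_1\le\|\Pi v\|_1+5\omega\|u\|_1. \tag{12}$$

**Step 5: conclusion.** Let $h\in V$, and take $z\in\mathcal N_s$ with $\|h-z\|_1=\tau_s(h)=:\tau$. Define $u$ and $v$ from $z$ as above. By (7) and (9),

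$$\beta:=\|\Phi h-v\|_1\le4\tau+\frac{\|u\|_1}{12\Lambda\kappa'}.$$

By (11), we have $\tau_{s'}(\Pi\Phi h)\le\beta$. Since $\Pi\Phi h\in V'$, it follows that $\|\Pi v\|_1\le(\kappa'+1)\beta$. Then (12) gives

$$\sigma_t(\Phi h)_1\le\beta+\sigma_t(v)_1\le3\kappa'\beta+5\omega\|u\|_1 .$$

Because $\Phi h\in U$, we obtain

$$\|u\|_1\le4\tau+\Lambda\,\sigma_t(\Phi h)_1\le16\Lambda\kappa'\tau+\tfrac12\|u\|_1 .$$

So $\|u\|_1\le32\Lambda\kappa'\tau$, and (7) yields

$$\|h\|_1\le\tau+32\Lambda\kappa'\delta^{1-B}\tau\le\delta^{-B}\tau .$$

The value $\kappa=\delta^{-B}$ satisfies (6). ∎

Iterating this lemma gives the basic existence result.

**Theorem 1.** *Let $s,p\ge1$ be integers, let $n\ge1$ be real, and let $N\le2^ns$. Then $\mathbb R^N$ has an $(s,\kappa)$-balanced subspace of codimension at most $Cp^2s$ with $\ln\kappa\le Cp^2n^{1+3/p}$.*

*Proof.* Put $B=\max\{4,\lceil n^{1/p}\rceil\}$, and let $I\ge0$ be the least integer with $B^I\ge n$. Then $I\le p$ and $\sum_{i<I}B^i\le2n$. Starting from $n_0=n$ and $s_0=s$, define

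$$Q_i=\lceil2^{n_i/B}\rceil,\qquad n_{i+1}=(1+1/p)\log_2Q_i,\qquad s_{i+1}=\lfloor(1+1/p)s_i\rfloor .$$

We have $n_{i+1}\le(1+1/p)n_i/B+2$ and $(1+1/p)/B\le1/2$. Hence, for $i\le I$,

$$s_i\le3s,\qquad n_i\le3nB^{-i}+4 .$$

By downward induction on $i$, we find an $(s_i,\kappa_i)$-balanced subspace in every dimension up to $2^{n_i}s_i$. For $i=I$ that dimension is at most $2^7\cdot3s$, and we take the zero subspace with $\kappa_I=1$. Lemma 4 passes from $i+1$ to $i$, because

$$s_iQ_i^{1+1/p}\le2^{n_{i+1}}s_{i+1},\qquad 2^{n_i}\le Q_i^B\le2^{n_i+B}.$$

The final codimension is at most $Cs+CIps\le Cp^2s$. Moreover,

$$\ln\kappa_0\le CpB^2\sum_{i<I}B^i(n_i+B)\le CpB^2(p+B)n\le Cp^2n^{1+3/p}.\qquad∎$$

### 2.2. Error Bounds

To trade measurements for stability, we first hash the signal several times. We use an inequality of Berinde et al. [15, proof of Lemma 16]; see also [2, Chapter 13]. Let $W$ be the adjacency matrix of a bipartite graph with left degree $D$, in which every set of $k\le2s$ left vertices has at least $7Dk/8$ neighbors. Then

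$$\tfrac34\|z_S\|_1\le\tfrac14\|z\|_1+\tfrac1D\|Wz\|_1\qquad\text{for all }z\text{ and all }|S|\le s. \tag{13}$$

**Lemma 5.** *Let $1\le s\le N/2$, let $n\ge1$ be an integer, and put $M=2^{n+9}s$ and $D=8\lceil\log_2(2\mathrm eN/s)/n\rceil$. There are binary $M\times N$ matrices $W_1,\dots,W_D$, each with exactly one nonzero entry per column, such that*

$$\|z\|_1\le\frac{11}D\sum_{d=1}^D\|W_dz\|_1\qquad\text{for all }z\in\mathcal N_s .$$

*Proof.* Place the nonzero entries independently and uniformly, and stack the matrices to form $W$. Expose the $Dk$ edges of a set of $k\le2s$ columns one at a time. Each edge repeats an earlier neighbor with conditional probability at most $k/M$. So the probability that some set of size $k$ has fewer than $7Dk/8$ neighbors is at most

$$\binom Nk2^{Dk}\Bigl(\frac kM\Bigr)^{Dk/8}\le\Bigl(\frac{\mathrm eN}{2s}\,2^{-nD/8}\Bigr)^k\le4^{-k}.$$

Thus (13) holds for some choice of $W$.

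Let $S$ be the set of negative entries of $z$, and put $b=\|Wz\|_1/D$. Each $W_d$ preserves the sum of the entries, so $\|z\|_1-2\|z_S\|_1\le b$. Combining this with (13) gives $\|z\|_1\le11b$. ∎

We can now prove the main result.

**Theorem 2.** *Let $1\le s\le N/2$, let $0<r\le1$, and let $p\ge1$ be an integer. There are $m$ and $\kappa$ satisfying (5), and a matrix $A\in\mathbb R^{m\times N}$ with columns of Euclidean norm at most one, such that*

$$\|\hat x-x\|_q\le\kappa\,s^{1/q-1}\Bigl(\sigma_s(x)_1+\sqrt s\,\|A\hat x-Ax\|_2\Bigr) \tag{14}$$

*for all nonnegative $x,\hat x\in\mathbb R^N$ and all $1\le q\le2$.*

*Proof.* Apply Lemma 5 with $n=\lceil1/r\rceil$, so that $D\le C(1+r\ln(N/s))$. Theorem 1 gives an $(s,\kappa_0)$-balanced subspace $V\subseteq\mathbb R^M$ of codimension $m_0\le Cp^2s$, with $\ln\kappa_0\le Cp^2r^{-1-3/p}$.

By John's theorem [16], we may choose an $m_0\times M$ matrix $A_0$ with kernel $V$ so that the image of the unit $\ell_1$ ball lies between the Euclidean balls of radii $m_0^{-1/2}$ and $1$. For each $g\in\mathbb R^M$ there is then a $g'$ with $g-g'\in V$ and $\|g'\|_1\le\sqrt{m_0}\,\|A_0g\|_2$. Applying Definition 1 to $g-g'$ gives

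$$\|g\|_1\le\kappa_0\tau_s(g)+2\kappa_0\sqrt{m_0}\,\|A_0g\|_2. \tag{15}$$

Let $A_1$ be the stack of the matrices $D^{-1/2}A_0W_d$. Its columns have norm at most one.

Put $h=\hat x-x$ and $\sigma=\sigma_s(x)_1$, and let $S$ index the $s$ largest entries of $x$. The vector $z=\hat x-x_S$ belongs to $\mathcal N_s$, and $\|h-z\|_1=\sigma$. Each $W_dz$ also has at most $s$ negative entries, so $\tau_s(W_dh)\le\sigma$. Lemma 5, inequality (15) and the Cauchy–Schwarz inequality yield

$$\|h\|_1\le12\sigma+\frac{11}D\sum_d\|W_dh\|_1\le Cp\kappa_0\bigl(\sigma+\sqrt s\,\|A_1h\|_2\bigr). \tag{16}$$

For the Euclidean bound, put $k=\lfloor rs\rfloor$ and suppose first that $k\ge1$. By [2, Chapter 9], there is a matrix $G$ with unit columns that satisfies $\frac12\|v\|_2^2\le\|Gv\|_2^2\le\frac32\|v\|_2^2$ for all $k$-sparse $v$. Its number of rows is at most $Ck\ln(\mathrm eN/k)\le C(s+rs\ln(N/s))$.

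Split $h$ into blocks of size $k$ in order of decreasing magnitude. The Euclidean norms of all blocks after the first sum to at most $\|h\|_1/\sqrt k$. Therefore

$$\|h\|_2\le\sqrt2\,\|Gh\|_2+\frac{5\|h\|_1}{\sqrt{rs}}. \tag{17}$$

If $k=0$, then $rs<1$ and (17) holds with $G$ empty.

Let $A$ be the stack of $A_1/\sqrt2$ and $G/\sqrt2$. Inequalities (16) and (17) give (14) for $q=1$ and $q=2$, with $\kappa=Cp\kappa_0/\sqrt r$. Hölder's inequality gives the intermediate values of $q$. ∎

The next corollary has the form of the error bound in [5, Theorem 1].

**Corollary 1.** *Let $4s\le N$, and let $A$ and $\kappa$ be given by Theorem 2 for sparsity $2s$. If $x\ge0$ and (1) holds, then every $\hat x\in F$ satisfies*

$$\|\hat x-x\|_2\le2\kappa\eta+\kappa\,s^{1/2-1/r}\sigma_s(x)_r. \tag{18}$$

*In particular, $F=\{x\}$ if $x$ is $s$-sparse and $\eta=0$.*

*Proof.* Use (14) with $q=2$, together with $\|A\hat x-Ax\|_2\le2\eta$ and the standard inequality $\sigma_{2s}(x)_1\le s^{1-1/r}\sigma_s(x)_r$ [2, Chapter 2]. ∎

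**Remarks.** If the constraint $z\ge0$ is added to (3), then (18) holds for every feasible point, and hence for every local minimizer and every weight $\alpha$.

For $0<\varepsilon\le1$, the choice $p=\lceil3/\varepsilon\rceil$ gives the rate stated in the abstract. Taking in addition $r=1/\ln(\mathrm eN/s)$ gives

$$m\le C\varepsilon^{-2}s,\qquad \ln\kappa\le C\varepsilon^{-2}\ln^{1+\varepsilon}(\mathrm eN/s). \tag{19}$$

### 2.3. Near-Optimality

No decoder, convex or not, can do much better. The lower bound below is the argument of [3, 11], adapted to nonnegative signals.

**Theorem 3.** *Let $1\le s\le N/2$, let $\kappa$ exceed a suitable absolute constant, and put $m_*=s+s\ln(N/s)/\ln\kappa$.*

*(i) Some matrix with at most $C(\ln\ln\kappa)^4m_*$ rows and columns of norm at most one satisfies (14).*

*(ii) If a matrix $A\in\mathbb R^{m\times N}$ and a map $\Delta$ satisfy $\|\Delta(Ax)-x\|_1\le\kappa\,\sigma_s(x)_1$ for all $x\ge0$, then $m\ge cm_*$.*

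*Proof.* For (i), take $p=\lceil\ln\ln\kappa\rceil$ and $r=C'p^2/\ln\kappa$ in Theorem 2, where $C'$ is a large constant. Then $r\le1$ for large $\kappa$, and $r^{-3/p}\le\mathrm e^3$. So the constant supplied by (5) is at most $\kappa$, and $m\le Cp^4m_*$.

For (ii), exact recovery on a fixed support forces $m\ge s$. By [3, Lemma 2.3], there are at least $(N/4s)^{s/2}$ subsets of $[N]$ of size $s$ whose pairwise intersections have size below $s/2$. Their normalized indicators $x^I=\mathbf 1_I/s$ are more than $1$ apart in $\ell_1$.

Suppose that $A(x^I-x^J)=Ag$ with $I\ne J$, and split $g=g_+-g_-$ into positive and negative parts. The nonnegative vectors $x^I+g_-$ and $x^J+g_+$ have the same measurements. Hence

$$1-\|g\|_1\le\|x^I-x^J-g\|_1\le\kappa\|g\|_1 .$$

Thus the $x^I$ are $1/(\kappa+1)$-separated in the unit ball of the quotient space $\ell_1^N/\ker A$, whose dimension is at most $m$. Comparing volumes gives $(N/4s)^{s/2}\le(2\kappa+3)^m$. Together with $m\ge s$, this proves (ii). ∎

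### 2.4. Neighborly Polytopes

A polytope is *$s$-neighborly* if every set of at most $s$ vertices is the vertex set of a proper face.

**Corollary 2.** *Let $1\le s\le N/2$. There is an $s$-neighborly polytope with $N$ vertices in $\{-R,\dots,R\}^m$ in each of the following cases.*

*(i) For any $0<\varepsilon\le1$, with $m\le C\varepsilon^{-2}s$ and $R\le s\exp\bigl(C\varepsilon^{-2}\ln^{1+\varepsilon}(\mathrm eN/s)\bigr)$.*

*(ii) For $N/s$ above an absolute constant, with $m\le Cs(\ln\ln(N/s))^4$ and $R\le N$.*

*Proof.* Apply (14) with $q=1$ to the positive and negative parts of $z\in\mathcal N_s$. This gives

$$\|z\|_1\le\kappa\sqrt s\,\|Az\|_2. \tag{20}$$

Put $R=\lceil\kappa\sqrt{sm}\rceil$, and round the entries of $RA$ to the nearest integers to obtain $A'$. Then $\|A'z\|_2\ge\frac12\sqrt m\,\|z\|_1$ for all $z\in\mathcal N_s$.

Consequently, for $|S|\le s$, the span of the columns of $A'$ indexed by $S$ is disjoint from the convex hull of the other columns. Some linear functional therefore vanishes on the former and is positive on the latter. So the columns are the $N$ distinct vertices of an $s$-neighborly polytope.

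Use (19) for (i), and Theorem 3(i) with $\kappa=\sqrt{N/s}$ for (ii). ∎

**Remarks.** Distinct sets of $s$ vertices of such a polytope have distinct sums, so $\binom Ns\le(2sR+1)^m$. If $m=O(s)$ and $N$ exceeds a sufficiently large power of $2s$, the coordinates therefore need on the order of $\ln N$ bits. The exponent $1+\varepsilon$ in (i) cannot be lowered below $1$.

Inequality (20) also gives a margin. The convex hull of any $s$ columns of $A$ is at Euclidean distance at least $2/(\kappa\sqrt s)$ from the convex hull of the others.

## 3. ALGORITHM

By Theorem 2, it suffices to solve the nonnegative least squares problem

$$\hat x\in\arg\min_{z\ge0}\|Az-y\|_2. \tag{21}$$

Since $x$ is admissible, $\|A\hat x-Ax\|_2\le2\|e\|_2$, and (14) applies. The program has no tuning parameter and does not use the noise level. For noiseless data it reduces to the linear feasibility problem $Az=y$, $z\ge0$.

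The matrix can be stored with few bits. Round its entries toward zero with error at most $1/(2\kappa\sqrt{sm})$, and call the result $\tilde A$. Then

$$\sqrt s\,\|Ah\|_2\le\sqrt s\,\|\tilde Ah\|_2+\frac{\|h\|_1}{2\kappa}.$$

Substitute this in (14), first for $q=1$ and then for general $q$. It follows that $\tilde A$ satisfies (14) with constant $2\kappa$. Thus $O(\ln(\kappa m))$ bits per entry suffice. For rational data, (21) is then a convex quadratic program that can be solved in polynomial time [17].

The matrix is built from the random choices in Lemmas 1, 3 and 5 and in the proof of Theorem 2. We give no efficient way to certify a particular draw. The constants have not been optimized, and no numerical experiments were performed.

## 4. CONCLUSION

For nonnegative signals and suitably designed matrices, the saving in measurements promised by non-convex penalties is nearly attained with no penalty at all. Nonnegative least squares comes within a factor $O((\ln\ln\kappa)^4)$ of the optimal number of measurements at every large stability constant $\kappa$.

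Three questions remain open. The first is whether this factor can be removed, which would give $s$-neighborly polytopes in dimension $O(s)$ with coordinates polynomial in $N$. The second is to find an explicit construction. The third is whether a single tractable convex program can achieve a comparable rate for signals of unknown sign.
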